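# The Complexity of Congruence Closure Modulo Varieties of Groups, Monoids, and Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that congruence closure modulo any fixed variety of groups or of monoids is either in polynomial time or coNP-hard, and it locates the boundary. For groups, the problem is in polynomial time if the variety is nilpotent and is coNP-hard otherwise. For monoids, it is in polynomial time if the variety consists of Clifford monoids with nilpotent subgroups and is coNP-hard otherwise. No finiteness assumption is made on the variety or on its axioms. The paper also treats every variety of bands (idempotent semigroups). The problem is in polynomial time for the normal varieties, PSPACE-complete for all other proper varieties, and EXPSPACE-complete for the variety of all bands. In particular, congruence closure modulo associativity and idempotence cannot be decided in polynomial space. The polynomial cases remain polynomial when nontrivial theories over disjoint signatures are combined.

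## 1. Introduction

Congruence closure decides in polynomial time whether a ground equation over uninterpreted symbols follows from finitely many others [Koz77, DST80, NO80]. Following Kapur's treatment of it as ground completion [Kap97], procedures have been developed for various interpreted symbols, such as associative and commutative ones [Kap23]. Kim [Kim25] gave a completion procedure for the semigroup, monoid, and group axioms, and for disjoint copies of the group axioms. These problems are undecidable, so his procedure need not terminate. He gave a sufficient condition for termination and proposed further axioms, including idempotence, for future study.

This raises the question of which additional identities lead to a procedure that is both complete and efficient. Individual answers are known. For example, abelian groups are handled by integer linear algebra [KB79], while commutative semigroups give an EXPSPACE-complete problem [MM82]. However, there are continuum many varieties of groups [Ols70], and even decidability depends on the variety in an intricate way [KS95].

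This paper answers the question for all varieties of groups, monoids, and bands. The results are as follows, where the variety is fixed and the ground equations form the input.

| Variety | Condition | Congruence closure |
|---|---|---|
| groups (Theorem 3.5) | nilpotent | in P |
| | not nilpotent | coNP-hard |
| monoids (Theorem 4.6) | Clifford, all its groups nilpotent | in P |
| | Clifford, with a non-nilpotent group | coNP-hard |
| | not Clifford | PSPACE-hard |
| bands (Theorem 4.13) | normal | in P |
| | proper and not normal | PSPACE-complete |
| | all bands | EXPSPACE-complete |

Unless P = NP, the three rows marked P are therefore the only tractable theories of these kinds. The last row gives the exact complexity of the idempotent case proposed in [Kim25].

The lower bound for groups can be illustrated by a small example. Suppose that $a_1,a_3$ commute with $b_2,b_3$, and that
$$y_1\approx a_1,\qquad y_2\approx b_2,\qquad y_3\approx a_3b_3 .$$
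Then $[y_1,y_3]=[a_1,a_3]$ commutes with $y_2$, so $[[y_1,y_3],y_2]\approx 1$ follows in every group. Yet if either $y_1$ or $y_2$ is sent to $1$, the other two $y$'s can take arbitrary values in any group. Thus $y_1$ and $y_2$ behave like complementary literals. This construction never inspects the identities of the variety, which is why one reduction covers all non-nilpotent varieties.

For bands, the main difficulty is that idempotence erases information. The proof stores exponentially many symbols in a bracketed word in a way that survives idempotence. Reading a symbol destroys this word, so the law $xx\approx x$ is used to supply a copy for each reading. Related work is discussed further in Section 5.

## 2. Preliminaries

The interpreted symbols are a binary product for semigroups, the product and $1$ for monoids, and the product, $1$, and the inverse for groups. A *variety* $\mathcal V$ is the class of models of a set of identities over one of these signatures that includes the corresponding axioms. This set need not be finite or recursive. A variety is *nontrivial* if it has a member with at least two elements.

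We write $E\models_{\mathcal V}s\approx t$ if $s\approx t$ holds in every member of $\mathcal V$ under every interpretation of the remaining symbols that satisfies $E$. The *congruence closure problem* $\mathrm{CC}(\mathcal V)$ asks whether $E\models_{\mathcal V}s\approx t$, given a finite set $E$ of ground equations and a ground equation $s\approx t$. These may contain arbitrary uninterpreted symbols. The *uniform word problem* $\mathrm{WP}(\mathcal V)$ is the special case in which all uninterpreted symbols are constants. For varieties written in disjoint signatures, $\mathrm{CC}(\mathcal V_1\uplus\dots\uplus\mathcal V_r)$ is defined using the union of their axioms.

Naming a term by a new constant does not change the consequences over the old symbols. Hence words in an instance may be given by straight-line programs. Hardness refers to polynomial-time many-one reductions.

We write $[x,y]=x^{-1}y^{-1}xy$ and $[x_1,\dots,x_m]=[[x_1,\dots,x_{m-1}],x_m]$. A group is *nilpotent of class at most $c$* if it satisfies $[x_1,\dots,x_{c+1}]\approx1$. A variety of groups is *nilpotent* if all its members are. Their classes are then bounded, since a variety is closed under direct products.

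A variety of monoids is *Clifford* if it satisfies $x^{m+1}\approx x$ and $x^my\approx yx^m$ for some $m\ge1$. A *band* is a semigroup satisfying $xx\approx x$. A variety of bands is *normal* if it satisfies $xyzt\approx xzyt$, and *proper* if it is not the variety of all bands.

The following observation holds in every semigroup.

**(A)** If $xzx=xz$ for all $z\in Z$, then $xwx=xw$ for all $w\in Z^+$.

Indeed, $xzwx=xzxwx=xzxw=xzw$ by induction on the length of $w$.

The next lemma is the combination argument of Nelson and Oppen [NO79].

**Lemma 2.1.** *Let $\mathcal V_1,\dots,\mathcal V_r$ be nontrivial varieties in disjoint signatures. Then $\mathrm{CC}(\mathcal V_1\uplus\dots\uplus\mathcal V_r)$ is decidable in polynomial time with oracles for the problems $\mathrm{WP}(\mathcal V_i)$, and it contains each of them as a special case.*

*Proof.* Flattening produces the following data:

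- a finite set $C$ of constants;
- sets $E_i$ of equations over $C$ and the signature of $\mathcal V_i$;
- a set $D$ of equations $h(c_1,\dots,c_k)\approx c$ with $h$ uninterpreted;
- a query $a\approx b$ with $a,b\in C$.

Start with the identity relation $\sim$ on $C$. Merge the classes of $c$ and $d$ whenever $E_i\cup{\sim}\models_{\mathcal V_i}c\approx d$ for some $i$. Merge them also whenever $D$ contains $h(c_1,\dots,c_k)\approx c$ and $h(d_1,\dots,d_k)\approx d$ with $c_j\sim d_j$ for all $j$. Each merge is sound, and there are fewer than $|C|$ merges.

Suppose that $a\not\sim b$ at the end. Let $A_i\in\mathcal V_i$ be presented by the generators $C$ and the equations $E_i\cup{\sim}$. It is countable, and $C/{\sim}$ injects into it.

The variety $\mathcal V_i$ has a nontrivial member with a one-element subalgebra. For semigroups, take a nontrivial periodic member, or a two-element quotient of an infinite monogenic member. Passing to a subalgebra of a direct power gives a countably infinite such member $A_i'$, and $A_i$ embeds in $A_i\times A_i'$.

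Identify the carriers of these countably infinite algebras by bijections that match the constants. Interpret each $h$ as $D$ prescribes, and arbitrarily elsewhere. This is well defined by the second merging rule, and it gives a model with $a\ne b$.

If the input uses only constants and the signature of $\mathcal V_i$, the other varieties cause no additional merges, because they are nontrivial. This proves the last assertion. ∎

For a trivial variety every instance is positive. It therefore suffices to study $\mathrm{WP}(\mathcal V)$ in the remainder of this paper.

## 3. Congruence Closure Modulo Varieties of Groups

### 3.1. A polynomial-time procedure for nilpotent varieties

The methods of this subsection are classical (cf. [Neu67, Sim94]). The details are given because the number of constants is unbounded and the variety is arbitrary.

Let $\mathcal V$ be nilpotent of class at most $c\geq 1$, and let $X$ be a set of $n\ge 1$ constants. Let $\Lambda$ be the ring of integer polynomials in the noncommuting indeterminates $X$, with all monomials of degree greater than $c$ set to zero. By Magnus's theorem [MKS66, Chapter 5], the map $x\mapsto1+x$ embeds the free nilpotent group $N=N(X)$ of class $c$ in the units of $\Lambda$.

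Let $N_j$ consist of those $g\in N$ for which $g-1$ has no term of degree less than $j$. Taking the terms of degree $j$ is a homomorphism $\lambda_j:N_j\to\mathbb Z^{n^j}$ with kernel $N_{j+1}$. We have $N_1=N$, $N_{c+1}=1$, and $[N_j,N]\subseteq N_{j+1}$.

Let $U(X)\le N(X)$ consist of the elements $g$ such that $g\approx1$ is an identity of $\mathcal V$. Subgroups of finitely generated nilpotent groups are finitely generated. We can therefore fix, once for $\mathcal V$, a finite set $W$ of words generating $U(\{x_1,\dots,x_c\})$.

**Lemma 3.1.** *The group $U(X)$ is generated by the instances $w(y_1,\dots,y_c)$ with $w\in W$ and $y_1,\dots,y_c\in X$.*

*Proof.* Let $g\in U(X)$ be written in $r$ distinct letters $y_1,\dots,y_r$. We use induction on $r$. If $r\le c$, then $g$ is an instance of an element of $U(\{x_1,\dots,x_c\})$, and the claim follows.

Suppose that $r>c$. Let $\delta_k$ be the endomorphism that sends $y_k$ to $1$ and fixes the other letters. These endomorphisms commute, are idempotent, and preserve $U(X)$. Put
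$$g_0=g,\qquad g_k=g_{k-1}\,\delta_k(g_{k-1})^{-1}.$$
Then $\delta_j(g_k)=1$ for $j\le k$. Hence every monomial of $g_r-1$ contains all $r$ letters, which forces $g_r=1$. Thus $g$ is a product of the elements $\delta_k(g_{k-1})\in U(X)$, each written in fewer than $r$ letters. ∎

The procedure for deciding $E\models_{\mathcal V}s\approx t$ computes in $\Lambda$ and has three phases.

**Phase I.** Let $R_1$ consist of the elements $uv^{-1}$ for $u\approx v\in E$ and the $|W|n^c$ instances in Lemma 3.1.

**Phase II.** For $j=1,\dots,c-1$, write $R_j=\{r_1,\dots,r_m\}$ and $r^k=r_1^{k_1}\cdots r_m^{k_m}$ for $k\in\mathbb Z^m$. Compute a basis of the lattice
$$L_j=\Big\{k\in\mathbb Z^m:\sum_l k_l\lambda_j(r_l)=0\Big\}.$$
Let $R_{j+1}$ consist of the elements $r^k$ for the basis vectors $k$, and the commutators $[r_l,x]$ for $l\le m$ and $x\in X$.

**Phase III.** Start with $g=st^{-1}$. For $j=1,\dots,c$, solve $\lambda_j(g)=\sum_l k_l\lambda_j(r_l)$ in integers, where $r_l$ ranges over $R_j$. Reject if there is no solution, and otherwise replace $g$ by $g(r^k)^{-1}$. Accept after the last round.

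**Lemma 3.2.** *If $\mathcal V$ is nilpotent, this procedure decides $\mathrm{WP}(\mathcal V)$ in polynomial time.*

*Proof.* Let $K$ be the normal closure of $R_1$ in $N$. By Lemma 3.1, $N/K$ is the group presented by $E$ in $\mathcal V$. The question is therefore whether $st^{-1}\in K$.

We show by induction that the normal closure of $R_j$ is $K\cap N_j$. Let $K'$ be the normal closure of $R_{j+1}$. By construction, $K'\subseteq K\cap N_{j+1}$. The elements of $R_j$ are central modulo $K'$, so every element of $K\cap N_j$ is congruent modulo $K'$ to some $r^k$. If that element lies in $N_{j+1}$, then $k\in L_j$, and hence $r^k\in K'$. Thus $K'=K\cap N_{j+1}$.

It follows that $\lambda_j(R_j)$ generates $\lambda_j(K\cap N_j)$, so a rejection in Phase III is correct. A successful round preserves the coset $gK$ and moves $g$ into $N_{j+1}$. After $c$ successful rounds we have $g=1$, so acceptance is also correct.

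The ring $\Lambda$ has rank at most $(n+1)^c$. Powers with binary exponents, including negative ones, are computed by $(1+a)^k=\sum_{d\le c}\binom kd a^d$. The sum of the absolute values of the coefficients is submultiplicative, so products have polynomial size. Integer solutions and lattice bases are computable in polynomial time [KB79]. Each round therefore takes time polynomial in the size of its input, and the number of rounds is constant. ∎

**Example 3.3.** Let $\mathcal V$ be the variety of all groups of class at most $2$, and let $E=\{a^2\approx1\}$ and $X=\{a,b\}$. Then $R_1=\{a^2\}$. The only nontrivial element of $R_2$ is $[a^2,b]$, and $\lambda_2([a^2,b])=2(ab-ba)$. Phase III accepts $[a,b]^2\approx1$ and rejects $[a,b]\approx1$.

### 3.2. Hardness for all other varieties

**Lemma 3.4.** *If a variety $\mathcal V$ of groups, monoids, or semigroups contains a non-nilpotent group, then $\mathrm{WP}(\mathcal V)$ is coNP-hard.*

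*Proof.* We first use the signature of groups. Let $\varphi$ be a conjunction of nonempty clauses $C_1,\dots,C_m$. Below, $o$ and $o'$ range over the occurrences of literals in $\varphi$, and $p$ ranges over its variables. Take constants $y_o,a_{p,o},b_{p,o},z_j,w_j$, and let $E$ consist of the following equations:

1. $y_o\approx a_{p,o}b_{p,o}$ and $a_{p,o}b_{p,o'}\approx b_{p,o'}a_{p,o}$, for all $p,o,o'$;
2. $b_{p,o}\approx1$ if $o$ is an occurrence of the literal $p$, and $a_{p,o}\approx1$ if it is an occurrence of $\neg p$;
3. $z_j\approx\prod_{o\text{ in }C_j}y_o$, with the factors in any fixed order;
4. $w_1\approx z_1$, and $w_j\approx[w_{j-1},z_j]$ for $j\ge2$.

We show that $E\models_{\mathcal V}w_m\approx1$ iff $\varphi$ is unsatisfiable.

Suppose that $\varphi$ is satisfiable. Fix a satisfying assignment and a true occurrence $o_j$ in each clause $C_j$. A non-nilpotent group in $\mathcal V$ has elements with $[g_1,\dots,g_m]\ne1$. Put $y_{o_j}=g_j$, and put $y_o=1$ for all other $o$. If $p$ is true, put $a_{p,o}=y_o$ and $b_{p,o}=1$ for all $o$. If $p$ is false, put $a_{p,o}=1$ and $b_{p,o}=y_o$. The equations (1) hold, and so do the equations (2), because $y_o=1$ for every false occurrence. Defining $z_j$ and $w_j$ by (3) and (4) gives $w_m=[g_1,\dots,g_m]\neq1$.

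Suppose that $\varphi$ is unsatisfiable, and consider any group in which $E$ holds. Let $H$ be the subgroup generated by the $y_o$. For each $p$, let $A_p$ and $B_p$ be generated by the $a_{p,o}$ and the $b_{p,o}$, respectively. By (1), these two subgroups commute elementwise, so both are normal in $A_pB_p$, and $H\le A_pB_p$. Therefore
$$H_p=H\cap A_p\qquad\text{and}\qquad H_{\neg p}=H\cap B_p$$
are commuting normal subgroups of $H$. By (2) and (3), we have $z_j\in\prod_{\ell\in C_j}H_\ell$.

Normal subgroups satisfy $[K,L]=[L,K]\le K\cap L$ and $[KL,M]=[K,M][L,M]$. Hence
$$w_m\in\prod_{\ell_1\in C_1,\dots,\ell_m\in C_m}[H_{\ell_1},\dots,H_{\ell_m}].$$
Since $\varphi$ is unsatisfiable, each choice of literals has $\ell_j=\neg\ell_k$ for some $j<k$. Then $[H_{\ell_1},\dots,H_{\ell_{k-1}}]\le H_{\ell_j}$ commutes with $H_{\ell_k}$. Every factor is thus trivial, and $w_m=1$.

For monoids and semigroups, introduce a constant $e$ in place of $1$, and a constant $\bar x$ in place of the inverse of each constant $x$. Add $x\bar x\approx e$ and $\bar xx\approx e$, together with equations making $e$ a unit for all constants. In every model the constants generate a group, so the same proof applies. ∎

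Lemmas 2.1, 3.2, and 3.4 give the following theorem.

**Theorem 3.5.** *Let $\mathcal V$ be any variety of groups. If $\mathcal V$ is nilpotent, then $\mathrm{CC}(\mathcal V)$ is in P. Otherwise, it is coNP-hard, even when all uninterpreted symbols are constants.*

**Remark 3.6.** The lower bound is attained by the variety generated by the symmetric group $S_3$. Its finitely generated members are semidirect products of a finite elementary abelian $3$-group by a finite elementary abelian $2$-group. The action is diagonalizable, so these groups embed in powers of $S_3$. A negative instance is therefore certified by the relation $\sim$ of Lemma 2.1, together with a separating interpretation in $S_3$ for each inequivalent pair. Hence the problem is coNP-complete for this variety.

## 4. Congruence closure modulo varieties of monoids, varieties of bands, and disjoint unions

For a set $E$ of equations between words, call a set $Y$ of constants *closed* if, for each equation in $E$, one side is a word over $Y$ iff the other is. Let $\mathrm{cl}(u)$ be the least closed set containing the letters of $u$. It is computable in polynomial time. Let $E_Y$ be the set of equations in $E$ that use only constants from $Y$.

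### 4.1. Congruence closure modulo varieties of monoids

Let $M_0=\{1,a,0\}$ be the monoid with $a^2=0$. Let $M_L=\{1,a,b\}$ be the monoid with $xy=x$ for $x\ne1$, and let $M_R$ be its mirror image.

**Lemma 4.1.** *A variety $\mathcal V$ of monoids that contains none of $M_0,M_L,M_R$ is Clifford.*

*Proof.* Suppose that $\mathcal V$ satisfies no identity $x^{m+1}\approx x$ with $m\geq 1$. In its free monoid on $x$, the elements $1$ and $x$ are then distinct and lie outside the ideal $\{x^k:k\ge2\}$. Collapsing this ideal gives $M_0$. Hence $\mathcal V$ satisfies such an identity.

Let $e$ be an idempotent and $x$ an element of a member of $\mathcal V$. Put $g=(ex)^m$, so that $gg=g$ and $eg=g$. Then $ge$ is idempotent, $g(ge)=ge$, and $(ge)g=g$. If $ge\ne g$, then $\{1,g,ge\}$ is a copy of $M_R$. Thus $ge=g$, and $ex=exg=exge=exe$. Symmetrically, $xe=exe$. So every idempotent, and in particular every $m$th power, is central. ∎

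**Lemma 4.2.** *Let $\mathcal V$ be a Clifford variety, and let $\mathcal H$ be the variety of its groups. Then $\mathrm{WP}(\mathcal V)$ is decidable in polynomial time with an oracle for $\mathrm{WP}(\mathcal H)$.*

*Proof.* We may assume that $\mathcal V\ne\mathcal H$, so that $\mathcal V$ contains the semilattice $\{1,0\}$. Put $Y=\mathrm{cl}(u)$. We claim that
$$E\models_{\mathcal V}u\approx v\quad\text{iff}\quad\mathrm{cl}(v)=Y\text{ and }E_Y\models_{\mathcal H}u\approx v .$$

For $G\in\mathcal H$, the monoid $G\cup\{0\}$ is a quotient of $G\times\{1,0\}$, so it lies in $\mathcal V$. An interpretation of $Y$ in $G$ satisfying $E_Y$ extends to a model of $E$ by sending the other constants to $0$. If $E\models_{\mathcal V}u\approx v$, it follows that $v$ is a word over $Y$ and that $E_Y\models_{\mathcal H}u\approx v$. By symmetry, $\mathrm{cl}(v)=Y$.

Conversely, let $M\in\mathcal V$ be a model of $E$. We have $(xy)^m=x^my^m$ in $M$, because $xy$ is a unit of the monoid $x^my^mM$. Put $e=u^m$. The constants $y$ with $ey^m=e$ form a closed set containing the letters of $u$, and hence containing $Y$. So $ev^m=e$, and by symmetry $v^m=e$.

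The map $x\mapsto ex$ is a homomorphism onto $eM$. It sends $Y$ into the group of units of $eM$, which lies in $\mathcal H$, and the images satisfy $E_Y$. Therefore $u=eu=ev=v$. ∎

A *configuration* of a Turing machine is written as a word of fixed length over an alphabet $\Delta$, in which exactly one symbol carries the state and the head. Our machines are deterministic and have a single accepting configuration, whose tape is blank and whose head is on the first cell. The next lemma uses the usual simulation of machines by Petri nets [JLL77] and Post's argument for reversing deterministic steps [Pos47].

**Lemma 4.3.** *If a variety $\mathcal V$ of monoids or semigroups contains $M_0$, then $\mathrm{WP}(\mathcal V)$ is PSPACE-hard.*

*Proof.* Take a polynomial-space machine that halts when it accepts, with steps given by rules $ab\to a'b'$ over $\Delta$. Let $X$ contain a constant $x_{j,a}$ for each position $j$ and each $a\in\Delta$. Let $E$ state that these constants commute and that
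$$x_{j,a}\,x_{j+1,b}\approx x_{j,a'}\,x_{j+1,b'}$$
for every rule and position. Represent a configuration by the product of its constants. The query equates the initial and accepting configurations. If the machine accepts, the query follows from $E$ in every semigroup.

Let $Q\in\mathcal V$ be the quotient of $M_0^X$ that collapses all tuples having a zero coordinate. Its nonzero elements are the subsets of $X$, multiplied by disjoint union. Let $\mathcal G\subseteq Q$ be the set of configurations that lead to acceptance.

Consider the equation $u\approx v$ of a rule, and let $p\in Q$. If either $pu$ or $pv$ is a configuration, then both are, and $pv$ is the unique successor of $pu$. Hence $pu\in\mathcal G$ iff $pv\in\mathcal G$.

Identify $s,t\in Q$ whenever $ps\in\mathcal G\Leftrightarrow pt\in\mathcal G$ for all $p$. The quotient lies in $\mathcal V$ and satisfies $E$. It refutes the query if the machine does not accept. ∎

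The following construction supplies the countermodels for the two remaining lower bounds.

**Lemma 4.4.** *Let $Z$ be an alphabet and $\omega\notin Z$. Let $\mathcal G\subseteq Z^*$ be a set of words, called good, such that $pwwq\in\mathcal G\Leftrightarrow pwq\in\mathcal G$ for all $p,w,q$. Suppose that each equation of $E$ has one of the following forms:*

*(i) $u\approx v$ with $u,v\in Z^+$, where $puq\in\mathcal G\Leftrightarrow pvq\in\mathcal G$ for all $p,q\in Z^*$;*

*(ii) $u\omega\approx v\omega$ with $u,v\in Z^*$, where $pu\in\mathcal G\Leftrightarrow pv\in\mathcal G$ for all $p\in Z^*$.*

*Then $E$ holds in an idempotent monoid in which $u\omega\ne v\omega$ whenever $u$ is good and $v$ is not. If deleting a letter that has already occurred never affects goodness, this monoid also satisfies $xyx\approx xy$.*

*Proof.* Let $M$ be the syntactic monoid of $\mathcal G$, that is, $Z^*$ modulo the condition in (i). It is idempotent. Let $\Omega$ be $Z^*$ modulo the condition in (ii). Then $M$ acts on $\Omega$ from the left.

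Extend the product and the action to the disjoint union $M\cup\Omega$ by setting $os=o$ for $o\in\Omega$ and all $s$. This is an idempotent monoid. Interpret the letters of $Z$ by their classes in $M$, and $\omega$ by the class of the empty word in $\Omega$. Then $u\omega$ is the class of $u$ in $\Omega$, which proves the first assertion.

The identity $xyx\approx xy$ holds whenever $x$ or $y$ lies in $\Omega$. Under the additional hypothesis, it holds in $M$ as well. ∎

The next encoding is modelled on the use of hypotheses in intuitionistic logic [Sta79].

**Lemma 4.5.** *If a variety $\mathcal V$ of monoids or semigroups contains $M_L$ or $M_R$, then $\mathrm{WP}(\mathcal V)$ is PSPACE-hard.*

*Proof.* By symmetry, assume that $M_L\in\mathcal V$. The two sides of an identity of $M_L$ have the same letters in the same order of first occurrence, as one sees by sending all but one or two variables to $1$. Hence every idempotent monoid satisfying $xyx\approx xy$ lies in $\mathcal V$.

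Consider a quantified formula $Q_1p_1\cdots Q_np_n\,(C_1\wedge\dots\wedge C_m)$, where the $C_j$ are clauses. Let $Z$ consist of the literals and the following *goals*. Each goal is a monotone property of a set $\Gamma$ of literals.

- $c_j$ holds at $\Gamma$ if $\Gamma$ contains a literal of $C_j$.
- $g_{n+1}$ holds at $\Gamma$ if all $c_j$ do.
- For $\ell\in\{p_i,\neg p_i\}$, the goal $h_\ell$ holds at $\Gamma$ if $g_{i+1}$ holds at $\Gamma\cup\{\ell\}$.
- For $i\le n$, the goal $g_i$ holds at $\Gamma$ if both of $h_{p_i},h_{\neg p_i}$ do (when $Q_i=\forall$), or if at least one does (when $Q_i=\exists$).

The formula is true iff $g_1$ holds at $\emptyset$. Let $E$ consist of the following equations:

1. $xx\approx x$ and $xyx\approx xy$ for $x,y\in Z$;
2. $\ell\omega\approx\omega$ for each literal $\ell$, and $\ell c_j\omega\approx\ell\omega$ for $\ell\in C_j$;
3. $gu\omega\approx u\omega$, where $(g,u)$ is one of the following pairs:
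   - $(g_{n+1},\,c_1\cdots c_m)$;
   - $(h_\ell,\,\ell g_{i+1})$ for $\ell\in\{p_i,\neg p_i\}$;
   - $(g_i,\,h_{p_i}h_{\neg p_i})$ if $Q_i=\forall$;
   - $(g_i,\,h_{p_i})$ or $(g_i,\,h_{\neg p_i})$ if $Q_i=\exists$.

The query is $g_1\omega\approx\omega$.

Consider any semigroup satisfying $E$. By (1) and (A), repeated letters may be deleted from words over $Z$. Let $\Gamma$ be a word of literals, so that $\Gamma\omega=\omega$. We use two implications:

- If $\Gamma u\omega=\Gamma v\omega=\omega$, then $\Gamma uv\omega=\Gamma u\Gamma v\omega=\omega$.
- If $\Gamma gu\omega=\omega$, then $\Gamma g\omega=\Gamma g\Gamma gu\omega=\Gamma gu\omega=\omega$.

We show by induction on the definition of the goals that $\Gamma g\omega=\omega$ whenever $g$ holds at $\Gamma$. If $\ell\in C_j$ occurs in $\Gamma$, then $\Gamma c_j\omega=\Gamma\ell c_j\omega=\omega$. For any other goal $g$, the induction hypothesis and the first implication give a pair $(g,u)$ in (3) with $\Gamma u\omega=\omega$. Then $\Gamma gu\omega=\omega$, and the second implication applies. So the query follows if the formula is true.

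For the converse, call a word good if each occurrence of a goal holds at the set of literals to its left. By monotonicity, deleting a repeated letter does not affect goodness. Thus the equations (1) satisfy Lemma 4.4(i), and the equations (2) satisfy Lemma 4.4(ii).

For a pair $(g,u)$ in (3), goodness of $pu$ implies that $g$ holds at the literals of $p$. Hence $pu$ is good iff $pgu$ is good. The empty word is good, while the word $g_1$ is not good if the formula is false. In that case, Lemma 4.4 gives a countermodel in $\mathcal V$. ∎

Combining these lemmas with Lemmas 2.1, 3.2, and 3.4 gives the classification for monoids.

**Theorem 4.6.** *Let $\mathcal V$ be any variety of monoids.*

*(i) If $\mathcal V$ is Clifford and all its groups are nilpotent, then $\mathrm{CC}(\mathcal V)$ is in P.*

*(ii) If $\mathcal V$ contains a non-nilpotent group, then $\mathrm{CC}(\mathcal V)$ is coNP-hard.*

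*(iii) If $\mathcal V$ is not Clifford, then $\mathrm{CC}(\mathcal V)$ is PSPACE-hard.*

### 4.2. Upper bounds for varieties of bands

For a nonempty word $w$, let $s(w)\sigma(w)$ be its shortest prefix containing all its letters, where $\sigma(w)$ is a letter. Define the suffix $\varepsilon(w)e(w)$ symmetrically. Let $i_2(w)$ retain the first occurrence of each letter of $w$. Put
$$b(w)=b(s(w))\,\sigma(w)\,\varepsilon(w)\,b(e(w)),\qquad i_m(w)=i_m(s(w))\,\sigma(w)\,\bar\imath_{m-1}(w)\quad(m\ge3).$$
Here $\bar\imath_m$ is the mirror image of the function $i_m$, and all these functions fix the empty word. We use the following known results; see also [Dol15, Section 2.2].

**(B1)** Every band has a homomorphism $\phi$ onto a semilattice such that $xyx=x$ iff $\phi(x)\le\phi(y)$ [McL54].

**(B2)** All bands satisfy $w\approx b(w)$. They all satisfy $u\approx v$ iff $b(u)=b(v)$ [GR52].

**(B3)** Every variety of bands has a finite set of axioms, and it is normal or contains $M_L$ or $M_R$ [Bir70, Fen71, Ger70].

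**(B4)** For each $m\ge2$, there is a variety of bands $\mathcal B_m$ that satisfies $u\approx v$ iff $i_m(u)=i_m(v)$. Every proper variety of bands lies in some $\mathcal B_m$ [GP89].

**Lemma 4.7.** *If $\mathcal V$ is a normal variety of bands, then $\mathrm{WP}(\mathcal V)$ is in P.*

*Proof.* If $\mathcal V$ contains the two-element semilattice, put $Y=\mathrm{cl}(u)$ and require $\mathrm{cl}(v)=Y$. Otherwise, let $Y$ contain all constants.

Form the graph on $Y$ that joins the first letters of the two sides of each equation in $E_Y$. If $\mathcal V$ contains the two-element left-zero band (with $xy=x$), require the first letters of $u$ and $v$ to be connected. Impose the mirror condition on last letters if $\mathcal V$ contains the two-element right-zero band. We claim that these conditions characterize $E\models_{\mathcal V}u\approx v$.

For necessity, interpret $Y$ in a trivial, left-zero, or right-zero band, constantly on the components of the relevant graph. Send any remaining constants to an adjoined zero, as in Lemma 4.2.

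For sufficiency, take a model of $E$ in $\mathcal V$. The constants $y$ with $\phi(u)\le\phi(y)$ form a closed set, and $\phi$ is constant if $\mathcal V$ contains no nontrivial semilattice. So (B1) gives $uwu=u$ for every $w\in Y^+$, and similarly $vwv=v$.

For $a\in Y$, normality now gives $awu=awuu=auwu=au$. Hence $au=a'u$ whenever $a$ and $a'$ are adjacent in the graph. If the first letters of $u$ and $v$ are connected, we obtain $vu=uu=u$. If $\mathcal V$ has no nontrivial left-zero band, then again $vu=u$, because $\{u,vu\}$ is a left-zero band. The mirror argument gives $vu=v$. ∎

**Lemma 4.8.** *The problem $\mathrm{WP}(\mathcal V)$ is in PSPACE for every proper variety of bands. It is in EXPSPACE for the variety of all bands and for the variety of all idempotent monoids.*

*Proof.* We first show that $\mathcal B_m$ satisfies $w\approx i_m(w)$, by induction on $m$ and then on the number of letters of $w$. The case $m=2$ is immediate.

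Let $m\ge3$ and $w'=i_m(w)$. Since $i_m$ preserves the set of letters, we have $s(w')=i_m(s(w))$ and $\sigma(w')=\sigma(w)$. In particular, $i_m(w)$ determines $\bar\imath_{m-1}(w)$, so the mirror image of $\mathcal B_{m-1}$ lies in $\mathcal B_m$. By induction, this mirror variety satisfies $w'\approx s(w)\sigma(w)w\approx w$. Also, $i_m(s(w'))=i_m(s(w))$ by induction. The three factors defining $i_m(w')$ and $i_m(w)$ therefore agree, as required.

Let $\nu=i_m$ if $\mathcal V\subseteq\mathcal B_m$, and let $\nu=b$ in the other two cases. On words in $n$ letters, the length of $\nu(w)$ is bounded by a number $L$, where $L=O(n^{m-1})$ or $L=2^{n+1}$, respectively. The recursive definition computes $\nu(w)$ in space polynomial in $L+|w|$.

A nondeterministic procedure starts with $w=\nu(u)$ and repeats the following step. It guesses words $p,q$ of length at most $L$ and an equation $l\approx r$, read in either direction. This equation is in $E$, or is an instance of one of the finitely many axioms of $\mathcal V$ by words of length at most $L$. The procedure checks that $\nu(plq)=w$ and sets $w=\nu(prq)$. It accepts when $w=\nu(v)$.

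Contexts and substituted words can be replaced by their images under $\nu$, so every derivation can be followed in this way. The space used is polynomial in $L$ and the input size. Savitch's theorem [Sav70] completes the proof. ∎

### 4.3. Congruence closure modulo associativity and idempotence

Fix an exponential-space Turing machine and an input. Its configurations are regarded as *tables* $d:\{0,1\}^n\to\Delta$, where $n$ is polynomial in the input size. Let $d_{\rm init}$ and $d_{\rm acc}$ be the initial and accepting configurations. In this subsection the accepting state idles, so $d_{\rm acc}$ is its own successor. General tables may also take the value $\bot\notin\Delta$, and the table with constant value $\bot$ is denoted by $\bot$.

The reduction has three phases.

**Phase I: a program with two tables.** We use a deterministic program with read access to two tables $d_0,d_1$. It has one control register with polynomially many values, and polynomially many bit registers. Among the latter, $n+1$ hold the current *address* $(\beta,\alpha)\in\{0,1\}\times\{0,1\}^n$.

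An *ordinary step* reads and updates the control register and one bit. A *query step* changes only the control register, according to the symbol $d_\beta(\alpha)\in\Delta$. No query step is possible if that entry is $\bot$.

The program has two distinguished control values $e_0,e_1$. Started at $e_\beta$ with any contents of the bit registers, it checks that $d_\beta$ is a configuration and that $d_{1-\beta}$ is its successor. If so, it clears the bits and enters $e_{1-\beta}$. Otherwise it halts. The two checks use disjoint sets of intermediate control values, which exclude $e_0$ and $e_1$. Such a program is constructible in polynomial time, since it only needs to run through the addresses and compare neighbouring entries.

Let $\mathbb G$ be the undirected graph whose vertices are the triples $(\rho,d_0,d_1)$, where $\rho$ assigns values to the registers. Its edges are the program steps and the *edits*. An edit replaces $d_{1-\beta}$ arbitrarily when the control value is $e_\beta$. Let $\rho_0$ have control value $e_0$ and all bits zero.

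**Lemma 4.9.** *The machine accepts iff $(\rho_0,d_{\rm init},\bot)$ and $(\rho_0,d_{\rm acc},\bot)$ are connected in $\mathbb G$. If it accepts, there is such a path on which every table is a configuration or $\bot$.*

*Proof.* If the machine accepts, alternately write the next configuration by an edit and run a check. Repeat $d_{\rm acc}$ once if necessary to arrive at $e_0$, and then erase $d_1$.

Conversely, take a simple path between the two vertices, and cut it at each vertex with control value $e_0$ or $e_1$. At a vertex with control value $e_\beta$, call $d_\beta$ the *current* table. An edit preserves the current table. Any other segment consists of program steps and preserves both tables.

Suppose that the ends of such a segment have different control values. Each vertex has at most one outgoing program step, so the segment consists of two runs, starting at its ends and meeting at a vertex. They cannot meet at an inner vertex, because the two checks have disjoint intermediate control values. The segment is therefore a successful check, and one current table is the successor of the other.

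By determinism, the property that the current table leads to $d_{\rm acc}$ is preserved along the path in both directions. Hence $d_{\rm init}$ has this property. ∎

**Phase II: tables as words.** Let $Z_0$ consist of the following letters:

- a *register letter* $[j,v]$ for each register $j$ and each of its values $v$;
- a *data letter* $a_\beta$ for $a\in\Delta$ and $\beta\in\{0,1\}$;
- *brackets* $\langle_{\beta,k,b}$ and $\rangle_{\beta,k,b}$ for $\beta,b\in\{0,1\}$ and $1\le k\le n$.

The letters of one register form a *component* of $Z_0$, and so do the data letters and brackets with a given $\beta$.

For $d:\{0,1\}^k\to\Delta$, define a word $B_\beta(d)$ as follows. If $k=0$, it is the data letter for the single entry of $d$. Otherwise,
$$B_\beta(d)=\langle_{\beta,k,0}\;B_\beta(d|_0)\;\rangle_{\beta,k,0}\;\;\langle_{\beta,k,1}\;B_\beta(d|_1)\;\rangle_{\beta,k,1},$$
where $d|_b$ is obtained by fixing the $k$th argument to $b$. Let $B_\beta(\bot)$ be the empty word.

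Arbitrary words must also be decoded, and for this we use a *cell automaton*. It has a state $\circ$ of *level* $-1$, and states $(k,v)$ of *level* $k$ and *value* $v$, where $0\le k\le n$ and $v\in\Delta\cup\{\bot\}$. Its input symbols are the $a\in\Delta$, of level $0$, and $\langle_k$ and $\rangle_k$, of level $k$ for $1\le k\le n$. They act as follows, fixing all states not mentioned.

- $a$ sends $\circ$ to $(0,a)$.
- $\langle_k$ sends all states of level at most $k$ to $\circ$.
- $\rangle_k$ sends $(k-1,v)$ to $(k,v)$, and all states of level less than $k-1$ to $(k,\bot)$.

At the address $(\beta,\alpha)$, the letters $a_\beta$, $\langle_{\beta,k,\alpha_k}$, and $\rangle_{\beta,k,\alpha_k}$ act as $a$, $\langle_k$, and $\rangle_k$. All other letters act trivially.

A word $w\in Z_0^*$ determines a vertex $[w]=(\rho,d_0,d_1)$ of $\mathbb G$. Each register takes the value of its last letter in $w$, or a fixed default value if it has none. We put $d_\beta(\alpha)=v$ if $w$ sends $\circ$ to $(n,v)$ at the address $(\beta,\alpha)$. If the resulting state has level less than $n$, we put $d_\beta(\alpha)=\bot$.

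**Lemma 4.10.** *Every word acts idempotently on the cell automaton. Consequently, replacing a factor $ww$ by $w$ changes neither the register values nor the cell state at any address. The same holds for exchanging adjacent letters from different components.*

*Proof.* Let $k$ be the highest level of a symbol in a nonempty input word $w$. The states of level greater than $k$ are fixed, and the set of remaining states is mapped into itself.

If $w$ contains $\langle_k$, then $w$ is constant on that set, and so acts idempotently. Otherwise, $w$ sends every state in that set to a state of level $k$, and every symbol of $w$ fixes these states. Again $w$ acts idempotently.

Replacing $ww$ by $w$ also preserves the last letter of each register. Finally, each register and each cell depends on the letters of only one component. ∎

For $a\in\Delta$, define a labelled graph $T_a$ on the *stages* $-n-1,\dots,n$. The edges from $q-1$ to $q$, for $q=-n,\dots,n$, carry in order the labels
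$$\langle_n,\ \dots,\ \langle_1,\ a,\ \rangle_1,\ \dots,\ \rangle_n .$$
Every stage has a loop labelled by the trivial action. Every stage $q\ne-1$ also has a loop for each symbol of level less than $|q|$. Define sets of cell states by
$$I_{a,q}=\begin{cases}
\{(k,a):k\ge q\} & \text{if } q\ge0,\\
\{\circ\}\cup\{\text{states of value }a\} & \text{if } q=-1,\\
\{\text{states of level}<|q|\}\cup\{\text{states of value }a\} & \text{if } q\le-2.
\end{cases}$$
Thus $I_{a,-n-1}$ contains all states, and $I_{a,n}=\{(n,a)\}$.

**Lemma 4.11.** *(i) If $T_a$ has an edge from $q$ to $q'$ labelled $x$, then $s\in I_{a,q}\Leftrightarrow s\cdot x\in I_{a,q'}$ for every state $s$.*

*(ii) If $d:\{0,1\}^n\to\Delta$ and $d(\alpha)=a$, then at the address $(\beta,\alpha)$ the word $B_\beta(d)$ labels a path from $-n-1$ to $n$ in $T_a$. In particular, it sends $\circ$ to $(n,a)$.*

*Proof.* (i) For the edges that are not loops, the definitions give the following.

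- $s\cdot\langle_k\in I_{a,-k}$ iff $s$ has level at most $k$ or value $a$.
- $s\cdot a\in I_{a,0}$ iff $s=\circ$ or $s$ has value $a$.
- $s\cdot\rangle_k\in I_{a,k}$ iff $s$ has value $a$ and level at least $k-1$.

These conditions define $I_{a,-k-1}$, $I_{a,-1}$, and $I_{a,k-1}$, respectively.

A symbol of level less than $|q|$ preserves the set of states of level less than $|q|$ and fixes all other states. For $q\ne-1$, this set is either contained in $I_{a,q}$ or disjoint from it. This proves the claim for loops.

(ii) By induction on $k$, a block of depth $k$ whose entry at $(\alpha_1,\dots,\alpha_k)$ is $a$ leads from stage $-k-1$ to stage $k$. For $k=0$, use the edge labelled $a$.

For $k\ge1$, the half indexed by $\alpha_k$ leads from $-k-1$ to $k$ through $\langle_k$, the smaller block, and $\rangle_k$. The letters of the other half act trivially or have level less than $k$. They are read by loops, at stage $-k-1$ if that half comes first and at stage $k$ otherwise. The last assertion follows from (i). ∎

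**Phase III: the ground equations.** Let $Z$ consist of $Z_0$, a marker $g$, and *test letters* $t_{a,q}$ for all $a\in\Delta$ and all stages $q$. Let $E$ consist of the following equations over $Z\cup\{\omega\}$.

1. $zz'\approx z'z$ for letters $z,z'$ in different components of $Z_0$.
2. $gzg\approx gz$ for $z\in Z_0$.
3. $z\omega\approx\omega$ for $z\in Z_0$, and $t_{a,-n-1}\,\omega\approx\omega$ for $a\in\Delta$.
4. $r\,z\,t_{a,q'}\,\omega\approx r\,t_{a,q}\,\omega$, where $z$ is a data letter or a bracket. The word $r$ assigns values to the one or two address registers that determine the action of $z$. The equation is included if, under these values, that action labels an edge from $q$ to $q'$ in $T_a$.
5. $u\,g\,\omega\approx v\,g\,\omega$ for each ordinary step, where $u$ and $v$ list the old and new values of its two registers.
6. $z\,u\,g\,\omega\approx u\,g\,\omega$, where $u$ is the control letter for $e_\beta$, and $z$ is a data letter or bracket of table $1-\beta$.
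7. $u\,g\,t_{a,n}\,\omega\approx v\,g\,t_{a,n}\,\omega$ for each query step that changes the control letter from $u$ to $v$ on reading $a$.

Identify a register assignment with a word containing one letter for each register. Put
$$w_{\rm init}=B_0(d_{\rm init})\rho_0,\qquad w_{\rm acc}=B_0(d_{\rm acc})\rho_0 .$$
Both configurations have only polynomially many nonblank entries. Their encodings therefore have polynomially many distinct subblocks, which yields straight-line programs of polynomial size. So $E$ and these two words can be specified in polynomial time.

**Lemma 4.12.** *If the machine accepts, then $w_{\rm init}\,g\,\omega\approx w_{\rm acc}\,g\,\omega$ follows from $E$ in every band. Otherwise, it fails in an idempotent monoid satisfying $E$.*

*Proof.* Suppose that the machine accepts, and work in a band satisfying $E$. Represent each vertex on the path of Lemma 4.9 by the word $w=B_0(d_0)B_1(d_1)\rho$. We show that $wg\omega$ is constant along this path.

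For an ordinary step, this follows from (1) and (5). For an edit, use (1) and (6) to remove the old block and append the new one, letter by letter.

Consider a query step from $w$ to $w'$ that reads $a$. By Lemma 4.11(ii), the word $B_0(d_0)B_1(d_1)$ labels a path from $-n-1$ to $n$ in $T_a$ at the current address. Follow this path backwards using (4), with (1) bringing the required register letters into position. Then apply (3). This gives
$$w\,t_{a,n}\,\omega=\rho\,t_{a,-n-1}\,\omega=\omega .$$
By idempotence, (2), and (A), we have $wg=wgwg=wgw$. Therefore
$$wg\,t_{a,n}\,\omega=wg\,(w\,t_{a,n}\,\omega)=wg\omega .$$
The same holds for $w'$, which has the same tables and address. By (1) and (7), we have $wg\,t_{a,n}\omega=w'g\,t_{a,n}\omega$. Hence $wg\omega=w'g\omega$.

Now suppose that the machine does not accept. Let $\mathcal K$ be the connected component of $[w_{\rm init}]$ in $\mathbb G$. By Lemmas 4.9 and 4.11(ii), we have $[w_{\rm acc}]\notin\mathcal K$.

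For $w\in Z^*$, let $\hat w$ be the prefix before its first test letter, or all of $w$ if there is none. Let $g$ act trivially on registers and cells. Call $w$ good if both of the following conditions hold.

**(G1)** If $g$ occurs in $\hat w$ and $x$ is the prefix before its first occurrence, then $[x]\in\mathcal K$.

**(G2)** If the first test letter of $w$ exists and is $t_{a,q}$, then $\hat w$ sends $\circ$ into $I_{a,q}$ at the address held in the registers of $\hat w$.

We verify the hypotheses of Lemma 4.4. Consider the prefixes of $pwwp'$ and $pwp'$ before the first letter from a given set. They are equal if $pw$ contains such a letter. Otherwise, they differ by the same replacement of $ww$ by $w$. The following letter, if any, is the same in both words. Apply this first to the test letters and then to $g$. Lemma 4.10 shows that $pwwp'$ is good iff $pwp'$ is good.

The equations (1) preserve goodness in all contexts by Lemma 4.10. The equations (2) do so because they delete an occurrence of $g$ that is not the first.

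For the equations (3)–(7), remove the final $\omega$ and prepend any $p\in Z^*$. If $p$ contains a test letter, goodness of both words depends only on $p$. Assume that it does not.

- For (3), condition (G1) is unchanged. Condition (G2) is vacuous or holds because $I_{a,-n-1}$ contains all states.
- For (4), condition (G1) is unchanged. The words $pr$ and $prz$ have the same address, and it agrees with $r$. So (G2) is preserved in both directions by Lemma 4.11(i).
- For (5) and (6), condition (G2) is vacuous. If $g$ occurs in $p$, then (G1) depends only on $p$. Otherwise, the prefixes before $g$ represent equal or adjacent vertices of $\mathbb G$.
- For (7), condition (G2) has the same truth value on both sides, since only the control register differs. If it fails, neither word is good. If $g$ occurs in $p$, then (G1) depends only on $p$. In the remaining case, (G2) says that the addressed entry of $[pu]$ is $a$. Then $[pu]$ and $[pv]$ are joined by a query step, so (G1) has the same truth value on both sides.

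The word $w_{\rm init}g$ is good and $w_{\rm acc}g$ is not. Lemma 4.4 supplies the required monoid. ∎

**Theorem 4.13.** *Let $\mathcal V$ be any variety of bands.*

*(i) If $\mathcal V$ is normal, then $\mathrm{CC}(\mathcal V)$ is in P.*

*(ii) If $\mathcal V$ is proper and not normal, then $\mathrm{CC}(\mathcal V)$ is PSPACE-complete.*

*(iii) If $\mathcal V$ is the variety of all bands, then $\mathrm{CC}(\mathcal V)$ is EXPSPACE-complete.*

*Statement (iii) also holds for the variety of all idempotent monoids. All these statements hold for the uniform word problem as well.*

*Proof.* The upper bounds follow from Lemmas 2.1, 4.7, and 4.8. The lower bound in (ii) follows from (B3) and Lemma 4.5. Lemma 4.12 gives the lower bound for all bands and for all idempotent monoids. ∎

By the space hierarchy theorem, no polynomial-space algorithm decides congruence closure modulo associativity and idempotence. This conclusion needs no complexity assumption.

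### 4.4. Congruence closure modulo disjoint unions

Lemma 2.1 and Theorems 3.5, 4.6, and 4.13 give the following corollary.

**Corollary 4.14.** *Let $\mathcal V_1,\dots,\mathcal V_r$ be nontrivial varieties of groups, monoids, or bands in disjoint signatures. Then $\mathrm{CC}(\mathcal V_1\uplus\dots\uplus\mathcal V_r)$ is in P if each $\mathcal V_i$ is one of the following:*

- *a nilpotent variety of groups;*
- *a Clifford variety of monoids whose groups are nilpotent;*
- *a normal variety of bands.*

*Otherwise, it is coNP-hard.*

## 5. Conclusion

This paper has separated the polynomial-time cases of congruence closure from the coNP-hard ones for all varieties of groups, monoids, and bands, and for disjoint unions of nontrivial such varieties. For bands, the hard cases have matching upper bounds. The lower bounds concern the decision problem, so they apply to every method, including extensions of the completion procedure in [Kim25].

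Earlier dichotomies for groups and monoids concern equations over one fixed finite algebra. Systems of equations over a finite group are tractable if the group is abelian and NP-complete otherwise [GR02]; see [KTT07] for monoids. Horváth and Szabó [HS11] found the boundary at nilpotency for identities over a finite group with added term operations. The use of iterated commutators as conjunctions comes from this line of work and from [Bar89]. In Lemma 3.4, the consequence must hold throughout a variety that need not be generated by a finite group. Splitting the generators into commuting factors provides this.

For nilpotent groups of fixed class and fixed rank, stronger upper bounds are known [MW17]. The identities of a fixed nilpotent variety are recognizable in polynomial time [OS22]. Lemma 3.2 allows both defining relations and unboundedly many generators. Obstructions closely related to $M_0$, $M_L$, and $M_R$ occur in the study of straight-line programs in semigroups [STW26].

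The free band has a convergent conditional rewrite system [SS82], and equality and normal forms in it are computable in polynomial time [CM22]. Those results involve no ground hypotheses. Theorem 4.13 shows that hypotheses raise the complexity to the level that Mayr and Meyer [MM82] established for commutative semigroups, although every finitely generated band is finite.

Two questions are not settled here. The first is the classification of arbitrary varieties of semigroups. Lemmas 3.4, 4.3, and 4.5 apply to them, but Lemma 4.1 uses the unit. The second is the exact complexity of the hard varieties of groups and monoids, which range from coNP-complete to undecidable.
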